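\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{multicol}

\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathbin{\mathcal U}}
\newcommand{\W}{\mathbin{\mathcal W}}
\newcommand{\Occ}{\mathit{Occ}}
\newcommand{\Nec}{\mathit{Nec}}
\newcommand{\off}{\mathit{off}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\req}{\mathit{req}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\par\nopagebreak\smallskip}
\newcommand{\pf}{\noindent{\bf (proof)} }

\begin{document}

\title{On the Complexity of Minimal Unsatisfiable LTL Cores with Sets of Time Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An unsatisfiable LTL formula can be weakened by switching off subformula occurrences at selected time points. Schuppan asked whether and how the resulting cores can be made minimal or minimum for inclusion. We prove that (1) the existence of a minimal core and the existence of a minimum core are both EXPSPACE-complete problems, and (2) whenever a minimal core exists there is an ultimately periodic one of doubly exponential size, while for some formulas every semilinear description of a minimal core is doubly exponential. The lower bounds hold for clausal formulas with a single eventuality which are already minimal unsatisfiable in the usual sense. The result on minimal cores carries over to inherent vacuity at time points. Finally, (3) if the temporal operators are unrolled and the copies of an occurrence are weakened separately, the existence of a minimal core becomes undecidable, and in fact $\Sigma^1_2$-complete.
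\end{abstract}

\section{Introduction}

An unsatisfiable core of a Linear Temporal Logic (LTL) formula is obtained by replacing subformula occurrences by constants so that the formula gets weaker but stays unsatisfiable \cite{Sch12}. It tells a designer which parts of a specification are in conflict. Hantry, Sa\"is and Hacid \cite{HSH} determined the cost of making such a core minimal. Recognizing a minimal unsatisfiable (MU) formula is PSPACE-complete, and extracting one is FPSPACE-complete.

These cores do not say \emph{when} a part is needed. In
\[ p\wedge \G(\neg p\vee \X\X p)\wedge \F(\neg p\wedge \X\neg p) \]
no occurrence can be dropped, yet the operand of $\G$ matters only at even time points. With examples of this kind, Schuppan \cite{Sch13} introduced cores in which each occurrence carries a set of time points, and showed how to read semilinear such sets off a temporal resolution proof. In his conclusion he asks whether and how sets that are minimal or minimum for inclusion can be obtained. This raises the two problems below, together with the task of computing the core when it exists.

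\begin{multicols}{2}
\begin{center}
{\bf Minimal core problem}\\
{\bf input}: an LTL formula $f$\\
{\bf output}: yes iff some core of $f$ with time points properly contains no other one.

\columnbreak
{\bf Minimum core problem}\\
{\bf input}: an LTL formula $f$\\
{\bf output}: yes iff some core of $f$ with time points is contained in all the others.
\end{center}
\end{multicols}

Without time points there are finitely many weakenings, so an unsatisfiable formula always has a minimal core. Recognizing one is $D^P$-complete for propositional clauses \cite{PW} and PSPACE-complete for quantified clauses \cite{KZ}. Untimed cores have been extracted by temporal resolution \cite{Sch16} and, over finite traces, computed and enumerated in \cite{RDDG,IMPR}. The dual notion is inherent vacuity \cite{FKSV}, whose complexity is also settled in \cite{HSH}. Time-stamped explanations appear in work on the causes of a counterexample \cite{BBCOT} and on sufficient reasons \cite{FIR,FR}. There one explains a given trace, and the specification is left intact. To our knowledge Schuppan's question has remained open. We answer it as follows.

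\begin{enumerate}
\item Both problems are EXPSPACE-complete (Theorems \ref{upper}, \ref{minimal} and \ref{minimum}). Since PSPACE $\neq$ EXPSPACE, they are provably harder than satisfiability. Finding one bit of a minimal core is EXPSPACE-hard even under the promise that there is exactly one minimal core.
\item Semilinear sets suffice: if there is a minimal core, then an ultimately periodic one of doubly exponential size can be computed in exponential work space (Theorem \ref{upper}). Doubly exponentially many linear sets can be necessary (Theorem \ref{size}). Hence no exponential-time procedure can always return a minimal core, where one exists, in the format of \cite{Sch13}.
\item The weakening of \cite{HSH} can also be applied to the infinite unrolling of a formula, which is a finer way of taking time into account. The existence of a minimal core is then $\Sigma^1_2$-complete (Theorem \ref{unrolled}).
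\end{enumerate}

The lower bounds in (1) and (2) hold for MU formulas made of an initial clause, invariant step clauses and a single conjunct $\F p$. For the minimal core problem this eventuality is needed: an unsatisfiable formula without eventualities has a finite minimal core (Proposition \ref{safety}).

The upper bounds combine standard automata constructions. The lower bounds face two obstacles. First, a core may weaken the very clauses that implement the reduction. We prevent this with an encoding in which each of these clauses is necessary at every time point (Lemma \ref{rigid}). It builds on the selector clauses of Papadimitriou and Wolfe \cite{PW}, which \cite{HSH} adapted to untimed LTL. Second, every superset of a core is a core, so unsatisfiability alone cannot force a core to spell out a computation. We arrange instead that any mistake in the spelling allows the core to be shrunk forever. Minimum cores need a different argument, for which we borrow from G\"oller and Lohrey \cite{GL} the combination of serializability with Chinese remaindering; see \cite{GHOW} for its use at the exponential scale.

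Section 2 defines the cores and lists the known results that we use. Section 3 proves the upper bounds, then the encoding lemmas, then the lower bounds. Section 4 concludes.

\section{Preliminaries}

\head{Complexity}

EXPSPACE-hardness refers to polynomial-time many-one reductions, and $\Sigma^1_2$-hardness to computable many-one reductions. The output tape is not counted in the work space. A \emph{linear} subset of $\N$ has the form $b+p_1\N+\dots+p_k\N$, and a \emph{semilinear} set is a finite union of linear sets. An infinite linear set differs from an arithmetic progression in finitely many points. NBA stands for nondeterministic B\"uchi automaton. We use four known facts.

\begin{description}
\item[(F1)] An LTL formula $h$ can be translated in exponential time into an NBA with $2^{O(|h|)}$ states \cite{VW}. If $h$ is in negation normal form without $\U$ and $\F$, there is no eventuality to track and all states can be taken accepting. An alternating B\"uchi automaton with $N$ states has an equivalent NBA with $2^{O(N)}$ states \cite{MH}. An NBA with $N$ states has a complement with $2^{O(N\log N)}$ states \cite{KV}. In the last two constructions, states and transitions can be tested in space polynomial in $N$, given access to the original transitions.
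\item[(F2)] For every $L\in{}$PSPACE there are a regular language $R$, a polynomial $p$ and a logspace computable bit $\beta(x,u)$ with the following property: $x\in L$ iff the bits $\beta(x,u)$, for $u\in\{0,1\}^{p(|x|)}$ in lexicographic order, form a word of $R$ \cite{CF,HLSVW,GL}.
\item[(F3)] The binary expansion of a number smaller than the product of the first $\ell$ primes can be computed in logarithmic space from its residues modulo these primes \cite{CDL}.
\item[(F4)] For every $\Sigma^1_2$ set $L\subseteq\N$ there are trees $T_x^Z\subseteq\N^{<\omega}$, decidable uniformly in $x\in\N$ and the oracle $Z\in\{0,1\}^\omega$, such that $x\in L$ iff for some $Z$ the tree $T_x^Z$ has no infinite branch \cite[Ch.~16]{Rog}.
\end{description}

The Turing machines in Theorems \ref{minimal} and \ref{unrolled} have one tape, with cells $0,1,\dots$, and start on cell $0$. A configuration is a word over a finite alphabet $\Gamma$, and the letter under the head also names the instruction about to be executed. There is then a relation $\delta$ such that the successors of a configuration $c$ are exactly the words $c'$ with $\delta(c(i-1),c(i),c(i+1),c'(i))$ for all cells $i$. A fixed dummy letter stands beyond the ends of the tape.

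\head{LTL}

Formulas are in negation normal form. They are built from $TRUE$, $FALSE$ and literals with $\wedge,\vee,\X,\F,\G,\U,\W$, and have their usual semantics over linear structures $\mathcal M\in(2^P)^\N$. We write $\Occ(f)$ for the set of nodes of the syntax tree of $f$, in which literals are leaves. A formula is MU if it is unsatisfiable and becomes satisfiable when any one occurrence is replaced by $TRUE$. A \emph{step clause} is a disjunction of formulas $l$ and $\X l$, with $l$ a literal. We write $\sim l$ for the opposite of $l$, and put $\sim\X l=\X{\sim l}$.

\head{Weakening at time points and minimal cores}

\begin{definition}[Timed weakening \cite{Sch13}]
An \emph{annotation} of $f$ is a set $A\subseteq \Occ(f)\times\N$. We put $(\mathcal M,t)\vDash_A o$ iff $(o,t)\notin A$, or the usual condition for the node $o$ holds at time $t$ when its children are evaluated by $\vDash_A$. The structure $\mathcal M$ satisfies $f_A$ iff the root of $f$ holds at time $0$ in this sense.
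\end{definition}

Thus $o$ is replaced by $TRUE$ at the time points that $A$ does not give to it. In \cite{Sch13} the root carries no set, which makes no difference for cores.

\begin{definition}[Cores]
An annotation $A$ is a \emph{core} of $f$ if $f_A$ is unsatisfiable. A core is \emph{minimal} if no proper subset is a core, and \emph{minimum} if it is contained in every core.
\end{definition}

Cores are closed under supersets. So a core is minimal iff no single pair can be deleted from it. Let $\Nec(f)$ be the set of pairs $a$ such that $(\Occ(f)\times\N)\setminus\{a\}$ is not a core. This is the intersection of all cores, so $f$ has a minimum core iff $\Nec(f)$ is a core.

For instance, take $\F\G p\wedge\G\neg p$. A core must keep $\G p$ at all times and the other inner nodes at time $0$. An annotation that does so is a core iff infinitely many time points are given to both $p$ and $\neg p$. Hence no core is minimal.

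\begin{definition}[Unrolled cores]
The \emph{unrolling} of $f$ is the infinitary propositional formula $f^0$, where $l^t$ is a copy of the literal $l$ for time $t$, the map $g\mapsto g^t$ preserves constants, $\wedge$ and $\vee$, and
\[ (\X g)^t=g^{t+1},\qquad (\G g)^t=\bigwedge_{u\ge t}g^u,\qquad (\F g)^t=\bigvee_{u\ge t}g^u, \]
\[ (g\U h)^t=\bigvee_{u\ge t}\Big(h^u\wedge\bigwedge_{t\le v<u}g^v\Big),\qquad (g\W h)^t=(g\U h)^t\vee(\G g)^t. \]
An \emph{unrolled core} is a set of nodes of the syntax tree of $f^0$ such that replacing all other nodes by $TRUE$ gives an unsatisfiable formula. Minimality again refers to inclusion.
\end{definition}

The two notions differ under nested temporal operators. In $\G(a\vee\G b)$, an annotation keeps or drops $b$ at time $u$ once and for all. An unrolled core makes this choice for each pair $t\le u$.

\section{Complexity results}

We first show that the minimal cores of a formula form an $\omega$-regular language, which gives the upper bounds. We then turn questions about succinct automata, called monitors, into questions about cores. Each lower bound is obtained by programming a monitor.

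\head{Upper bounds}

We identify a set $A\subseteq O\times\N$ with the word $A_0A_1\cdots$ over $2^O$, where $A_t=\{o\mid (o,t)\in A\}$.

\begin{lemma}\label{minwords}
Let $\mathcal B$ be an NBA over $2^O$ with $N$ states whose language is closed under subsets. The minimal sets rejected by $\mathcal B$ form the language of an NBA with $2^{O(N\log N)}$ states, whose states and transitions can be tested in space polynomial in the size of $\mathcal B$.
\end{lemma}

\pf Let $Q$ be the state set of $\mathcal B$ and $\Delta$ its transition function. Let $R_t$ be the set of states reachable on $A_0\cdots A_{t-1}$. A rejected set $A$ is minimal iff
\begin{quote}
$(*)$ for all $t$ and all $o\in A_t$, the word $A_{t+1}A_{t+2}\cdots$ is accepted from some state of $\Delta(R_t,A_t\setminus\{o\})$.
\end{quote}
Supply $R_t$ on a second input track. Then $(*)$ is checked by an alternating B\"uchi automaton with states $Q\cup\{\iota\}$. The states of $Q$ behave as in $\mathcal B$. The state $\iota$ is initial and accepting, and its transition on the letter $(a,R)$ is
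\[ \iota\wedge\bigwedge_{o\in a}\ \bigvee_{q\in\Delta(R,a\setminus\{o\})}q . \]
Convert this automaton to an NBA by (F1), intersect it with the subset automaton that verifies the second track, and project that track away. Finally intersect with the complement of $\mathcal B$. \qed

\begin{theorem}[Upper bounds]\label{upper}
The minimal core problem and the minimum core problem are in EXPSPACE. If $f$ has a minimal core, then it has one of the form $uv^\omega$ with $|uv|\le 2^{2^{O(|f|)}}$, and $u,v$ can be computed in work space $2^{O(|f|)}$.
\end{theorem}

\pf Put $O=\Occ(f)$ and take a fresh variable $z_o$ for each $o\in O$. Working from the leaves up, replace each occurrence $o$ by $\neg z_o\vee o$. Translate the result by (F1) and project onto the variables $z_o$. We obtain an NBA $\mathcal B$ with $N=2^{O(|f|)}$ states which accepts exactly the annotations that are not cores.

By Lemma \ref{minwords}, the minimal cores form the language of an NBA with $2^{2^{O(|f|)}}$ states. If this language is nonempty, the automaton has an accepting lasso of length at most twice its number of states. Savitch's algorithm decides bounded reachability in this automaton in space $2^{O(|f|)}$. This suffices to test emptiness and to print a lasso letter by letter.

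For minimum cores, let $R_t$ be the set of states of $\mathcal B$ reachable on $O^t$. We have $(o,t)\in \Nec(f)$ iff $O^\omega$ is accepted from a state of $\Delta(R_t,O\setminus\{o\})$. So the word $\Nec(f)$ is generated by a deterministic automaton with $2^N$ states. It is a core iff the product of this automaton with $\mathcal B$ is empty, which can be tested in space $2^{O(|f|)}$. \qed

\begin{proposition}\label{safety}
An unsatisfiable formula $f$ without $\U$ and $\F$ has a finite minimal core, which can be computed in time $2^{O(|f|)}$.
\end{proposition}

\pf Take all $N$ states of the above automaton $\mathcal B$ to be accepting. It has no run on $O^N$, since such a run would repeat a state and give an accepting run on $O^\omega$. So $O\times[0,N)$ is a core. Go through its elements, deleting each one whose deletion leaves a core. Each test takes time polynomial in the size of $\mathcal B$. \qed

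\head{Monitors and their encoding into LTL}

A \emph{monitor} $\mathcal D$ is an NBA with states $\{0,1\}^s$ and initial state $0^s$, whose transitions and accepting states are given by Boolean circuits. Its letters are sets of \emph{signals}, and we say that a run \emph{raises} the signals in the current letter. A monitor is \emph{simple} if every successor of an accepting state is accepting.

In formulas, a signal $g$ is represented by four variables, and is raised when all four are true. We write $\off(g)$ for the clause $\neg g^1\vee\neg g^2\vee\neg g^3\vee\neg g^4$.

We split a conjunction into \emph{constraints}. A conjunct $\G C$ gives the constraints ``$C$ holds at time $t$'' for $t\in\N$. Any other conjunct is a single constraint.

\begin{lemma}\label{rigid}
From a monitor $\mathcal D$ one can compute in polynomial time a formula
\[ H=I\wedge\bigwedge_i\G C_i\wedge E,\qquad E=\F\req\wedge\G(\neg\req\vee\F\acc), \]
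with $I$ a clause and each $C_i$ a step clause, such that:
\begin{enumerate}
\item[(a)] the signal sequences of the models of $H$ are exactly the words accepted by $\mathcal D$;
\item[(b)] if any one constraint of $H$ is deleted, the others have a model in which no signal is ever raised.
\end{enumerate}
If $\mathcal D$ is simple, the same holds with $E=\F\acc$.
\end{lemma}

\pf

\noindent{\bf A- The step relation.}
We use state variables $\overline q$, the signal variables, $\req$, $\acc$, and variables $e_1,\dots,e_4,m_1,\dots,m_5$. Let $I=e_1\vee\dots\vee e_4$. The \emph{mode} of a valuation is \emph{run}, \emph{idle} or \emph{free}, according to the number of true $m_i$ modulo $3$. Two consecutive valuations $v,v'$ satisfy $\Theta$ if they have the same mode and the following holds.
\begin{itemize}
\item In idle mode, $\acc$ is false in $v$.
\item In free mode, $I$ is false in $v$.
\item In run mode, $\req$ is true in $v$. The state of $v$ is $0^s$ if $I$ is true in $v$, and it is accepting if $\acc$ is true in $v$. Moreover $\mathcal D$ can go from the state of $v$ to that of $v'$ on the signals raised in $v$.
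\end{itemize}
Of $v'$, the relation $\Theta$ reads only $\overline q$ and the $m_i$. Introduce a variable for each gate of a circuit for $\Theta$, evaluated at the time of $v$. This expresses $\Theta$ by step clauses $K_1,\dots,K_k$, each with at most three disjuncts, no two of them equal or opposite. Only $\overline q$ and the $m_i$ occur under $\X$.

\smallskip\noindent{\bf B- The selectors.}
As in \cite{PW,HSH}, take fresh variables $y_1,\dots,y_k$ and put $\pi_i=\bigvee_{j\ne i}y_j$. The step clauses of $H$ are
\[ K_i\vee\pi_i,\qquad {\sim l}\vee\neg y_i\vee\pi_i\ \ (l\text{ a disjunct of }K_i),\qquad \neg y_i\vee\neg y_j\ \ (i<j). \]
Two true selectors violate the third family. If $y_i$ alone is true, the first two families contradict each other. So at any time point, the step clauses hold iff all selectors are false and all $K_i$ hold.

Now omit one step clause at time $t$. The others can be satisfied at time $t$ by fixing the selectors and \emph{at most three further values}, whatever the remaining values are:
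\begin{itemize}
\item in the first family, make $y_i$ alone true and falsify $K_i$;
\item in the second, make $y_i$ alone true and make $l$ the only true disjunct of $K_i$;
\item in the third, make exactly $y_i$ and $y_j$ true, so that every $\pi_h$ holds.
\end{itemize}

\noindent{\bf C- Proof of (a).}
In a model of $H$ the mode is constant. It is not free, because $I$ holds at time $0$. It is not idle, because $E$ makes $\acc$ true at some time. So the states form a run of $\mathcal D$. Since $\req$ always holds, $\acc$ holds infinitely often and the run is accepting. For a simple monitor, one occurrence of $\acc$ is enough. Conversely, an accepting run gives a model in run mode, with $I$ true only at time $0$ and $\acc$ true at the accepting states.

\smallskip\noindent{\bf D- Proof of (b).}
None of the following models raises a signal. If $I$ is deleted, stay in free mode with $I$ false and $\req,\acc$ true. If $\F\acc$ or $\F\req$ is deleted, stay in idle mode with $I$ true and $\req,\acc$ false. If $\neg\req\vee\F\acc$ is deleted at time $t$, do the same but make $\req$ true at time $t$.

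Suppose that a step clause is deleted at time $t$. At times $0,\dots,t$ use idle mode with $I$ true, and keep $\acc$ false before time $t$. From time $t+1$ on use free mode with $I$ false and $\req,\acc$ true. Point B prescribes at most three values besides the selectors. They concern variables at time $t$, or $\overline q$ and the $m_i$ at time $t+1$. They are compatible with our choices: an unprescribed $e_i$ makes $I$ true, an unprescribed variable of each signal keeps it off, and two unprescribed $m_i$ produce any mode. At every step other than $t$ the relation $\Theta$ holds, so the step clauses can be satisfied there. Finally, $E$ holds. \qed

\medskip
We call the constraints of $H$ \emph{hard}, and add \emph{soft} constraints in one of two ways.
\begin{itemize}
\item For a monitor with one signal $g$, let $f_{\mathcal D}=H\wedge\G\,\off(g)$. The soft constraint $t\in\N$ forbids raising $g$ at time $t$.
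\item For a monitor with signals $a_e,b_e$, $e\in\{0,1,2\}$, let
\[ f'_{\mathcal D}=H\wedge\bigwedge_e\G\big(\off(a_e)\vee\G\,\off(b_e)\big). \]
The soft constraint $(e,t,u)$, with $t\le u$, forbids raising both $a_e$ at time $t$ and $b_e$ at time $u$.
\end{itemize}
A run \emph{probes} the soft constraints that its signals violate. A set $\alpha$ of soft constraints is \emph{blocking} if every accepting run probes a member of $\alpha$. One may picture a run as an attempt to show that $\alpha$ is not blocking, in which each probe verifies that something is absent from $\alpha$.

\begin{lemma}\label{transfer}
The minimal cores of $f_{\mathcal D}$, and likewise the minimal unrolled cores of $f'_{\mathcal D}$, correspond bijectively to the minimal blocking sets. In the case of $f_{\mathcal D}$:
\begin{enumerate}
\item[(a)] the blocking set is the set of time points that the core gives to $\off(g)$;
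\item[(b)] there is a minimum core iff there is a least blocking set;
\item[(c)] if $\N$ is blocking and $\emptyset$ is not, then $f_{\mathcal D}$ is MU.
\end{enumerate}
\end{lemma}

\pf Each constraint is a disjunction, if $\F$ is read as a disjunction over time. Its \emph{support} consists of the timed occurrences, or the nodes of the unrolling, that make up this disjunction or lie above it. For $(e,t,u)$ these are the nodes of $\off(a_e)$ at time $t$, those of the copy of $\off(b_e)$ indexed by $(t,u)$, and their ancestors.

For a set $\Phi$ of constraints, let $S(\Phi)$ be the union of their supports. For a set $A$ of timed occurrences or nodes, let $k(A)$ be the set of constraints whose support lies in $A$. Both maps are monotone, and $S(k(A))\subseteq A$. Each support has an element lying in no other support, so $k(S(\Phi))=\Phi$.

Replacing any element of a support by $TRUE$ makes that constraint true. So the formula weakened according to $A$ is equivalent to the conjunction of $k(A)$, and $A$ is a core iff $k(A)$ is unsatisfiable. It follows that the minimal cores are exactly the sets $S(\Phi)$ with $\Phi$ minimal unsatisfiable. It also follows that there is a least core iff there is a least unsatisfiable $\Phi$.

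A model without signals satisfies all soft constraints. By Lemma \ref{rigid}(b), an unsatisfiable $\Phi$ therefore contains all hard constraints. By Lemma \ref{rigid}(a), a set containing all hard constraints is unsatisfiable iff its soft part is blocking. This proves the bijection, (a) and (b). For (c), replacing an occurrence by $TRUE$ at all times deletes either a hard constraint or all soft constraints. \qed

\medskip
We call a formula \emph{basic} if it is MU and has the form $I\wedge\bigwedge_i\G C_i\wedge\F p$, with $I$ a clause and the $C_i$ step clauses. If $\mathcal D$ is simple and meets the condition in (c), then $f_{\mathcal D}$, built with $E=\F\acc$, is basic.

\head{Deciding and searching for minimal cores}

\begin{theorem}[Minimal cores]\label{minimal}
The minimal core problem is EXPSPACE-complete, even for basic formulas. For basic formulas promised to have exactly one minimal core, it is EXPSPACE-hard to decide whether this core contains a given pair $(o,t)$, with $t$ in unary.
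\end{theorem}

\pf Membership is part of Theorem \ref{upper}. For hardness, fix a machine, possibly nondeterministic, that on input $x$ stays within $2^n$ cells, where $n$ is polynomial in $|x|$. We build a monitor whose minimal blocking sets correspond to the infinite computations on $x$.

\smallskip\noindent{\bf A- The monitor.}
Let the time points enumerate, in lexicographic order, the \emph{entries} $(j,i,\gamma)$, where $j\in\N$ is a step, $i<2^n$ is a cell and $\gamma\in\Gamma\cup\{\star\}$. A set $\alpha$ determines
\[ V(j,i)=\{\gamma\in\Gamma\mid (j,i,\gamma)\in\alpha\},\qquad B_i=\{j\mid (j,i,\star)\in\alpha\}. \]
Call the cell $i$ \emph{correct} if one can choose letters $c_j(h)$, for all steps $j$ and all cells $h$ with $|h-i|\le1$, such that:
\begin{itemize}
\item $V(j,h)\subseteq\{c_j(h)\}$ for all these $j$ and $h$;
\item $c_0(i)$ is a letter that cell $i$ may hold initially;
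\item $\delta(c_j(i-1),c_j(i),c_j(i+1),c_{j+1}(i))$ holds for all $j$.
\end{itemize}
Correctness does not depend on the sets $B_i$.

The monitor keeps the last two components of the current entry in a counter. It chooses a cell $i$ and one of three routines.
\begin{description}
\item[R1.] At some step $j$, probe $(j,i,\gamma)$ for all $\gamma\in\Gamma$. Then enter an accepting sink that raises no signal.
\item[R2.] At some step, move to accepting states. From then on, probe every $(j,i,\star)$.
\item[R3.] At every step $j$, guess the letters $c_j(h)$ for $|h-i|\le 1$, and probe $(j,h,\gamma)$ for all $\gamma\in\Gamma\setminus\{c_j(h)\}$. Get stuck if the initial condition or $\delta$ fails for cell $i$. At one step $j$, also probe $(j,i,\star)$ and move to accepting copies of the states, in which the check goes on.
\end{description}
Apart from $i$ and the counter, the routines store a bounded amount of information. So the monitor is computable from $x$ in polynomial time, and it is simple.

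\smallskip\noindent{\bf B- Its minimal blocking sets.}
Reading off the three routines, $\alpha$ is blocking iff
\begin{enumerate}
\item[(1)] every $V(j,i)$ is nonempty;
\item[(2)] every $B_i$ is infinite;
\item[(3)] for every correct cell $i$, all entries $(j,i,\star)$ are in $\alpha$.
\end{enumerate}
In particular $\N$ is blocking and $\emptyset$ is not, so $f_{\mathcal D}$ is basic.

Let $\alpha$ be blocking, and suppose that some cell $i$ is not correct. Deleting one entry $(j,i,\star)$ from $\alpha$ preserves (1)--(3), so $\alpha$ is not minimal. Thus in a minimal blocking set all cells are correct. By (1) the sets $V(j,i)$ are then singletons, and they spell an infinite computation on $x$. By (3), all $\star$-entries are present.

Conversely, the entries of an infinite computation, together with all $\star$-entries, form a blocking set. It is minimal: deleting a letter entry violates (1), and deleting a $\star$-entry violates (3).

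\smallskip\noindent{\bf C- The reductions.}
Let $L\in{}$EXPSPACE. Take a deterministic machine that runs forever iff $x\in L$. By Lemma \ref{transfer}, $f_{\mathcal D}$ has a minimal core iff $x\in L$.

For the second claim, take a machine whose first instruction guesses whether $x\in L$. It then checks the guess deterministically, and runs forever iff the guess was right. There is exactly one infinite computation, hence exactly one minimal core. Let $t\le|\Gamma|$ be the entry $(0,0,\gamma)$, where $\gamma$ is the initial letter that names the guess ``yes''. The core gives $t$ to $\off(g)$ iff $x\in L$. \qed

\medskip
Inherent vacuity \cite{FKSV} can be refined in the same way. Let $h^A$ be defined like $h_A$, but with $FALSE$ at the pairs outside $A$. Call $h^A$ a \emph{non-vacuous timed strengthening} of $h$ if $A$ is minimal subject to $h^A\equiv h$.

\begin{corollary}
It is EXPSPACE-complete to decide whether an LTL formula has a non-vacuous timed strengthening.
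\end{corollary}

\pf The sets $A$ for which $h\wedge\neg h^A$ is satisfiable are closed under subsets. As in Theorem \ref{upper}, now with $z_o\wedge o$, they form the language of an NBA with $2^{O(|h|)}$ states. So Lemma \ref{minwords} gives membership. For hardness, let $f$ be basic, and obtain $h$ by exchanging $\wedge$ with $\vee$, $\F$ with $\G$, and each literal with its opposite. Then $h$ is valid and $h^A\equiv\neg f_A$. Hence $h^A\equiv h$ iff $A$ is a core of $f$. \qed

\head{Deciding the existence of a minimum core}

The only candidate for a minimum core is $\Nec(f)$, and membership of a given pair in it is a mere satisfiability test. So we no longer store the computation in the core. We use the core as a clock of doubly exponential period.

Fix numbers $\mu$ and $S$, written in binary. Let the time points enumerate, in lexicographic order, the tuples $(r,s,m,c)$, where $r\in\N$ is a \emph{round}, $s<S$ is a \emph{pass}, $2\le m\le\mu$ and $0\le c<m$. Put
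\[ \kappa=\{(r,s,m,c)\mid c\ne r\bmod m\}. \]
The next two monitors keep $(s,m,c)$ in a counter. They accept by entering a sink that raises no signal, and they share the following routine.
\begin{description}
\item[Clock.] Choose $m$ at time $0$ and keep track of $r\bmod m$. Probe one point $(r,s,m,c)$ with $c\ne r\bmod m$, and accept.
\end{description}
A set meets the probes of all accepting Clock runs iff it contains $\kappa$. In particular $\emptyset$ is not blocking.

In both monitors, every accepting run will probe a finite nonempty set. Then $\N$ is blocking and $f_{\mathcal D}$ is basic. Moreover a minimal blocking set exists. Start from $\N$ and, for $t=0,1,\dots$, delete $t$ if the set stays blocking. The limit is blocking, because a finite set that avoids it already avoids one of the stages. It is minimal, because each of its points could not be deleted from a larger set.

\begin{theorem}[Minimum cores]\label{minimum}
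The minimum core problem is EXPSPACE-complete, even for basic formulas that have a minimal core.
\end{theorem}

\pf Membership is part of Theorem \ref{upper}. Let $L\in{}$EXPSPACE. Pad its inputs to exponential length, so that it falls into PSPACE, and apply (F2). We obtain a regular language $R$ and, for each $x$, a number $\ell\le2^{\mathrm{poly}(|x|)}$ and bits $\beta_0,\dots,\beta_{2^\ell-1}$ such that
\[ x\in L\iff\beta_0\cdots\beta_{2^\ell-1}\in R . \]
The bit $\beta_r$ is computable in space $\mathrm{poly}(|x|)$, given read access to the $\ell$ binary digits of $r$.

Choose $\mu\le2^{\mathrm{poly}(|x|)}$ at least as large as the $\ell$-th prime. The product of the first $\ell$ primes is at least $2^\ell$, so by (F3) each digit of $r<2^\ell$ can be recomputed on demand from residues. This gives a deterministic procedure $\mathcal P$, working in space $\mathrm{poly}(|x|)$, that outputs $\beta_r$ and tells whether $r=2^\ell-1$. It accesses $r$ only through requests ``what is $r\bmod m$?'' with $2\le m\le\mu$. We let it start with two dummy requests. Let $S\le2^{\mathrm{poly}(|x|)}$ bound its running time on correct answers. The monitor chooses between Clock and the following routine.
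\begin{description}
\item[Compute.] In each round, from round $0$ on, simulate $\mathcal P$ at one step per pass. To answer a request for $m$ in pass $s$ of round $r$, guess $c$, probe $(r,s,m,c)$ and return $c$. Get stuck if $\mathcal P$ exceeds its space or time bound. Feed its output bit to a deterministic finite automaton for $R$. When $\mathcal P$ reports $r=2^\ell-1$, accept if that automaton accepts, and get stuck otherwise.
\end{description}
The monitor is computable from $x$ in polynomial time.

Every blocking set contains $\kappa$. If $t\notin\kappa$, then $\N\setminus\{t\}$ is blocking: it contains $\kappa$, and each accepting Compute run probes at least two points. So $\kappa$ is the intersection of all blocking sets, and a least blocking set exists iff $\kappa$ is blocking.

The probes of a Compute run avoid $\kappa$ iff all its guessed residues are right. The run with the right guesses accepts iff $x\in L$. By Lemma \ref{transfer}, $f_{\mathcal D}$ has a minimum core iff $x\notin L$. Since EXPSPACE is closed under complement, the theorem follows. \qed

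\head{The size of minimal cores}

\begin{theorem}[Size]\label{size}
There are basic formulas $f_n$ of size $n^{O(1)}$ that have minimal cores, and occurrences $o_n$ in them, with the following property. In every minimal core of $f_n$, any representation of the time points of $o_n$ as a union of linear sets uses $2^{\Omega(2^n/n)}$ linear sets.
\end{theorem}

\pf Take $\mu=2^n$ and $S=1$. The monitor chooses between Clock and the following routine.
\begin{description}
\item[Sieve.] In some round $r$, probe for each $m\in[2,\mu]$ one point $(r,0,m,c)$ with $c\ne0$. Then accept.
\end{description}
Let $f_n=f_{\mathcal D}$ and $o_n=\off(g)$. Let $\Pi$ be the product of the primes up to $\mu$, and let $J$ be the set of numbers coprime to $\Pi$. The probes of an accepting Sieve run avoid $\kappa$ iff they are all the points of its round outside $\kappa$. Such a run exists in round $r$ iff $r\in J$. So $\alpha$ is a minimal blocking set iff it consists of $\kappa$ and exactly one further point in each round $r\in J$.

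Suppose that such a set $\alpha$ is a union of $k$ linear sets. Up to finitely many points, it is a union of at most $k$ infinite arithmetic progressions. Let $\lambda\le\mu^2$ be the length of a round. Split each progression, of difference $d$ say, into $\lambda$ progressions of difference $\lambda d$. On each of these $(m,c)$ is constant. Split it further into $m$ progressions of difference $m\lambda d$, on which $r\bmod m$ is constant too. We get at most $k\mu^3$ progressions, each contained in $\kappa$ or disjoint from it.

The rounds visited by any one of those disjoint from $\kappa$ form an arithmetic progression. The union of these progressions of rounds equals $J$, up to finitely many numbers. The difference of each of them is divisible by every prime $p\le\mu$, since otherwise it would contain infinitely many multiples of $p$. So each lies in a single residue class modulo $\Pi$. The set $J$ consists of $\prod_{p\le\mu}(p-1)\ge 2^{\nu-1}$ classes, where $\nu$ is the number of primes up to $\mu$. Hence $k\ge2^{\nu-1-3n}$, and $\nu=\Omega(2^n/n)$ by Chebyshev's bound. Lemma \ref{transfer}(a) completes the proof. \qed

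\head{Minimal cores of the unrolling}

\begin{theorem}[Unrolled cores]\label{unrolled}
The set of LTL formulas that have a minimal unrolled core is $\Sigma^1_2$-complete. Hardness holds for unsatisfiable formulas whose only temporal operators are $\X,\F,\G$, nested to depth two.
\end{theorem}

\pf

\noindent{\bf A- Membership.}
The unrolling is a computable tree of finite depth. Given a set $A$ of nodes and a structure $\mathcal M$, the truth values of the nodes are the unique solution of an arithmetical condition. So ``$\mathcal M$ satisfies the weakening given by $A$'' is $\Delta^1_1$, uniformly in $f$. Hence ``$A$ is a core'' is $\Pi^1_1$, and ``no $A\setminus\{a\}$ with $a\in A$ is a core'' is $\Sigma^1_1$. The existence of a set $A$ with both properties is $\Sigma^1_2$.

\smallskip\noindent{\bf B- A machine that displays a tree.}
Let $L$ and $T_x^Z$ be as in (F4), and let $\sigma_0,\sigma_1,\dots$ be a computable enumeration of $\N^{<\omega}$ without repetition. From $x$ we build a nondeterministic machine that starts on a blank tape and has a separate track for marking cells. In stage $k=0,1,\dots$ it guesses further bits of $Z$: at least one, and as many as it needs to decide whether $\sigma_k\in T_x^Z$. If $\sigma_k\in T_x^Z$, it marks all cells $i$ such that $\sigma_i$ is a prefix of $\sigma_k$, including cell $k$, and then erases the marks. Every computation is infinite and determines a sequence $Z$, and every $Z$ arises.

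A \emph{marked pattern} of a computation is a pair $(Y,J)$ of infinite subsets of $\N$ such that cell $i$ is marked at step $j$ whenever $i\in Y$, $j\in J$ and $i\le j$. We claim that a computation has a marked pattern iff $T_x^Z$ has an infinite branch.

Given a pattern, any two cells of $Y$ are marked together at some step. So they code comparable nodes of $T_x^Z$, and $Y$ yields an infinite branch. Given a branch, choose cells $i_1,i_2,\dots$ coding deeper and deeper nodes on it, and steps $j_1,j_2,\dots$, as follows. Let $j_k$ be a step at which the cells of all prefixes of $\sigma_{i_k}$ are marked, and then take $i_{k+1}>j_k$. We have $j_k\ge i_k$, since the head has visited cell $i_k$ by then. So $i_h\le j_k$ iff $h\le k$, and the two sequences form a pattern.

Thus $x\in L$ iff some infinite computation has no marked pattern.

\smallskip\noindent{\bf C- The monitor.}
Cut time into blocks of length $w=|\Gamma|+1$. Block $j$ has one point $\langle j,\gamma\rangle$ for each $\gamma\in\Gamma\cup\{\star\}$. For $i\le j$, the \emph{entry} $(j,i,\gamma)$ is now the soft constraint
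\[ (i\bmod 3,\ iw,\ \langle j,\gamma\rangle) \]
of $f'_{\mathcal D}$. The monitor \emph{selects} cell $i$ by raising $a_{i\bmod3}$ at time $iw$, and never raises a signal $a_e$ otherwise. Raising $b_e$ at time $\langle j,\gamma\rangle$ then probes the entries $(j,i,\gamma)$ of all selected cells $i\le j$ with $i\equiv e\pmod 3$. Soft constraints that are not entries are never probed.

Define $V(j,i)$, $B_i$ and correct cells as in Theorem \ref{minimal}. For $i>j$ the head cannot have reached cell $i$ at step $j$, and we let $V(j,i)$ consist of the blank letter.

The routines R1--R3 can be carried out with finitely many states. The monitor chooses $i$ on the fly, by selecting it, and in R3 it also selects the neighbours of $i$. These cells are distinct modulo $3$, so their entries can be probed independently. In R3 a cell counts as blank until its block is reached. We add a fourth routine, which uses the B\"uchi condition.
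\begin{description}
\item[R4.] Select infinitely many cells. In infinitely many blocks $j$, raise $b_0,b_1,b_2$ at the points $\langle j,\gamma\rangle$ of all unmarked letters $\gamma\in\Gamma$.
\end{description}
A set $\alpha$ is blocking iff it satisfies (1)--(3) from the proof of Theorem \ref{minimal} and
\begin{enumerate}
\item[(4)] there are no infinite sets $Y,J$ such that $V(j,i)$ contains only marked letters for all $i\in Y$ and $j\in J$ with $i\le j$.
\end{enumerate}
The set of all soft constraints is blocking, so $f'_{\mathcal D}$ is unsatisfiable.

\smallskip\noindent{\bf D- Its minimal blocking sets.}
Condition (4) does not involve the $\star$-entries. So, exactly as before, a blocking set with an incorrect cell is not minimal. A minimal blocking set therefore spells an infinite computation, which by (4) has no marked pattern. Conversely, take a computation without a marked pattern. Its entries, together with all $\star$-entries, satisfy (1)--(4), and deleting any one of them violates (1) or (3). By Lemma \ref{transfer} and point B, $f'_{\mathcal D}$ has a minimal unrolled core iff $x\in L$. \qed

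\section{Conclusion}

The cost of minimality in LTL depends on how finely time is resolved. For whole occurrences it stays within polynomial space \cite{HSH}. With one set of time points per occurrence, the existence of a minimal core and that of a minimum core are EXPSPACE-complete. Semilinear sets are then expressive enough, but may have to be doubly exponentially large. On the unrolled formula, the existence of a minimal core is $\Sigma^1_2$-complete.

We have not determined whether the finite cores of Proposition \ref{safety} can be printed in polynomial work space. Nor have we treated sets of time points for unrealizable cores, which are also suggested in \cite{Sch13}.

\begin{thebibliography}{99}

\bibitem{BBCOT} I.~Beer, S.~Ben-David, H.~Chockler, A.~Orni, and R.~Trefler. Explaining counterexamples using causality. In {\em CAV}, 2009.

\bibitem{CF} J.-Y. Cai and M.~Furst. PSPACE survives constant-width bottlenecks. {\em Int. J. Found. Comput. Sci.}, 2, 1991.

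\bibitem{CDL} A.~Chiu, G.~Davida, and B.~Litow. Division in logspace-uniform NC$^1$. {\em RAIRO Theor. Inform. Appl.}, 35, 2001.

\bibitem{FIR} V.~Fionda, A.~Ielo, and F.~Ricca. Formal explanations for linear temporal logic over finite traces. arXiv:2610.35169, 2026.

\bibitem{FKSV} D.~Fisman, O.~Kupferman, S.~Sheinvald-Faragy, and M.~Y. Vardi. A framework for inherent vacuity. In {\em HVC}, 2008.

\bibitem{FR} H.~Frenkel and N.~Rutman Moshe. Sufficient reasons and explanations for reactive systems. arXiv:2610.02184, 2026.

\bibitem{GHOW} S.~G\"oller, C.~Haase, J.~Ouaknine, and J.~Worrell. Model checking succinct and parametric one-counter automata. In {\em ICALP}, 2010.

\bibitem{GL} S.~G\"oller and M.~Lohrey. Branching-time model checking of one-counter processes. In {\em STACS}, 2010.

\bibitem{HSH} F.~Hantry, L.~Sa\"is, and M.-S. Hacid. On the complexity of computing minimal unsatisfiable LTL formulas. arXiv:1203.3706, 2012.

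\bibitem{HLSVW} U.~Hertrampf, C.~Lautemann, T.~Schwentick, H.~Vollmer, and K.~W. Wagner. On the power of polynomial time bit-reductions. In {\em Structure in Complexity Theory}, 1993.

\bibitem{IMPR} A.~Ielo, G.~Mazzotta, R.~Pe\~naloza, and F.~Ricca. Enumerating minimal unsatisfiable cores of LTLf formulas. arXiv:2409.09485, 2024.

\bibitem{KZ} H.~Kleine B\"uning and X.~Zhao. Minimal false quantified Boolean formulas. In {\em SAT}, 2006.

\bibitem{KV} O.~Kupferman and M.~Y. Vardi. Weak alternating automata are not that weak. {\em ACM Trans. Comput. Log.}, 2, 2001.

\bibitem{MH} S.~Miyano and T.~Hayashi. Alternating finite automata on $\omega$-words. {\em Theor. Comput. Sci.}, 32, 1984.

\bibitem{PW} C.~H. Papadimitriou and D.~Wolfe. The complexity of facets resolved. {\em J. Comput. Syst. Sci.}, 37, 1988.

\bibitem{Rog} H.~Rogers. {\em Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

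\bibitem{RDDG} M.~Roveri, C.~Di Ciccio, C.~Di Francescomarino, and C.~Ghidini. Computing unsatisfiable cores for LTLf specifications. arXiv:2203.04834, 2022.

\bibitem{Sch12} V.~Schuppan. Towards a notion of unsatisfiable and unrealizable cores for LTL. {\em Sci. Comput. Program.}, 77, 2012.

\bibitem{Sch13} V.~Schuppan. Enhancing unsatisfiable cores for LTL with information on temporal relevance. In {\em QAPL}, 2013. arXiv:1306.2694.

\bibitem{Sch16} V.~Schuppan. Extracting unsatisfiable cores for LTL via temporal resolution. {\em Acta Informatica}, 53, 2016. arXiv:1212.3884.

\bibitem{VW} M.~Y. Vardi and P.~Wolper. Reasoning about infinite computations. {\em Inf. Comput.}, 115, 1994.

\end{thebibliography}

\end{document}
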